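# Causal Explanations for Independencies over Clusters of Variables in Markovian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery over clusters starts from the conditional (in)dependencies among $k$ groups of variables and assumes that some DAG over the variables produces them. We ask when such a DAG exists and how many variables it must have. We give an exact criterion for existence and show that the smallest such DAG has $k^{\Theta(k)}$ variables in the worst case, even when the cluster graph is a single collider with $k-1$ parents. This size is superpolynomial in the number $n$ of all possible cluster-level tests. We then show that deciding existence from the outcomes of all $n$ tests is complete for $\mathrm{DSPACE}(\log n\log\log n)$. The resulting running time $n^{O(\log\log n)}$ is optimal under the Exponential Time Hypothesis. Unconditionally, no finite set of axioms describes the explainable patterns, even with arbitrary quantification over sets of clusters and a given causal order.

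## 1 Introduction

Constraint-based causal discovery presumes that the observed independencies have a causal explanation, meaning a DAG whose d-separations match them. Over individual variables, this presumption can be checked [17, 12]. One builds a candidate DAG from the test results and compares its d-separations with those results.

Anand et al. [2] extend causal discovery to a user-defined partition of the variables into clusters. They assume that the partition is admissible, so that the graph over clusters is acyclic, and they use only tests between whole clusters. They observe that the results may match no DAG over the clusters. To record such patterns they introduce $\alpha$C-DAGs, whose independence arcs, separation marks and connection marks are traces of structure inside the clusters.

This suggests a converse question. *Which patterns of (in)dependence over clusters can occur, and how much internal structure can a pattern force?* The check used for variables is no longer available, because the tests do not say how many vertices a candidate should have.

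Some structure is clearly forced. Suppose that clusters $a$ and $b$ are both dependent on a cluster $z$, while $a\perp\!\!\!\perp b$ and $a\perp\!\!\!\perp b\mid z$. Then $z$ contains at least two variables. One might expect a few variables per cluster to suffice in general, or at worst a few per test. Both expectations fail. Polynomially many tests of bounded order can force a connecting path to list every permutation of a set of $\Omega(k)$ clusters.

**Summary of Contributions.** Let $n$ denote the number of possible tests among $k$ clusters.

1. In Section 2, we characterize the patterns that have an explanation (Theorem 1) and give a procedure that decides the criterion (Algorithm 1).
2. In Section 3, we show that the worst-case size of the smallest explanation is $k^{\Theta(k)}=n^{\Theta(\log\log n)}$ (Theorem 2).
3. In Section 4, we determine the complexity of deciding whether an explanation exists (Theorem 3). We deduce that no finite set of axioms can replace the procedure (Corollary 2).

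All proofs are in Appendix B.

### 1.1 Related work and Preliminaries

The separations of a cluster DAG (C-DAG) [1] are realized with one variable per cluster. For cyclic cluster graphs, Yvernes et al. [19, Theorem 4] show that three variables per cluster suffice to refute any single application of a do-calculus rule. Parviainen and Kaski [13] and Wahl et al. [18] give small examples in which faithfulness is lost by clustering. We know of no published bounds on the size needed to reproduce all cluster-level (in)dependencies at once.

Over variables, DAG models cannot be axiomatized by universally quantified clauses [11], but they have a finite characterization relative to an ordering of the nodes [15]. Corollary 2 excludes both kinds of description for clusters.

Our proofs use several known devices. Combining one model per dependence follows Geiger and Pearl [4]. Recency lists are the latest appearance records of automata theory [5], and letter sets of factors are known as fingerprints [3]. Simulating deterministic computation by undirected reachability is due to Lewis and Papadimitriou [10]. Inversion tables and lexicographic enumeration of permutations are classical [7].

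**Notation.** Let $\mathbf C$ be a set of $k\ge2$ cluster names, written in lowercase. A *clustered DAG* is a finite DAG whose variables are partitioned into nonempty clusters indexed by $\mathbf C$. It *respects* a total order $<$ on $\mathbf C$ if every edge between different clusters points to the later one. It is *admissible* if it respects some order. We write $a\perp\!\!\!\perp b\mid S$ when the variables of the clusters in $S$ d-separate those of $a$ from those of $b$. A *factor* of a word is a contiguous part of it, and the *content* of a factor is its set of letters.

## 2 Witnesses: a criterion for the existence of an explanation

### 2.1 Tables and witnesses

**Definition 1 (Tables and explanations).** *A* table *on $\mathbf C$ lists either $a\perp\!\!\!\perp b\mid S$ or $a\not\perp\!\!\!\perp b\mid S$ for each unordered pair of distinct clusters $a,b$ and each $S\subseteq\mathbf C\setminus\{a,b\}$. It has $n=\binom k2 2^{k-2}$ entries. An* explanation *of a table is an admissible clustered DAG, with clusters of any size, that satisfies every entry.*

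Since d-separation between sets is decided pair by pair, two clustered DAGs have the same table exactly when they agree on all cluster-level separations. The table is thus the information that $\alpha$C-DAGs and cluster Markov equivalence [2] are designed to capture. Appendix C explains why we work with it directly.

**Definition 2 (Linked sets).** *Given a table and $S\subseteq\mathbf C$, a set $F\subseteq\mathbf C$ is* $S$-linked *if the table lists $a\not\perp\!\!\!\perp b\mid T$ for all distinct $a,b\in F$ and all $T\subseteq\mathbf C\setminus\{a,b\}$ that agree with $S$ on $F\setminus\{a,b\}$.*

**Definition 3 (Witnesses).** *Fix an order $<$ on $\mathbf C$. A* witness *for $a\not\perp\!\!\!\perp b\mid S$ is a word $c_0\cdots c_\ell$ over $\mathbf C$, with $c_0=a$, $c_\ell=b$ and consecutive letters distinct, such that:*

1. *for $0<j<\ell$, we have $c_j\in S$ if and only if $c_{j-1}<c_j>c_{j+1}$;*
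2. *the content of every factor is $S$-linked.*

**Theorem 1. [Existence of an explanation.]** *A table has an explanation respecting $<$ if and only if every dependence it lists has a witness. In that case, some explanation respecting $<$ is a disjoint union of paths, has no edge inside a cluster, and has at most $k^22^kk!$ variables.*

**Example 1:** Suppose a table lists $a\not\perp\!\!\!\perp b\mid z$, together with $a\perp\!\!\!\perp b\mid z,c$ and $a\perp\!\!\!\perp b\mid z,d$ and $c\perp\!\!\!\perp d\mid z$. The first two independencies force any witness for the dependence to contain $c$ and $d$. The third then shows that its content is not $\{z\}$-linked. The table has no explanation.

### 2.2 Searching for witnesses

A *list* is a nonempty sequence of distinct clusters. Let $c\cdot L$ be the list obtained from $L$ by moving $c$ to the front, or inserting it there if it is absent. The *recency list* of a word gives its distinct letters, starting from the most recent. Prefixes of lists are nonempty unless stated otherwise, and we identify them with their contents.

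**Definition 4 (Recency DAG).** *The vertices of $U_{S,<}$ are the pairs of lists $(L,R)$ with the same first entry such that the union of any prefix of $L$ and any prefix of $R$ is $S$-linked. That first entry is the cluster of the vertex. Vertices $(L,R)$ and $(L',R')$ in distinct clusters $c$ and $c'$ are adjacent if*

$$L'=c'\cdot L\ \text{ and }\ R=c\cdot R',\qquad\text{or}\qquad L=c\cdot L'\ \text{ and }\ R'=c'\cdot R.$$

*Edges are directed according to $<$.*

**Lemma 1.** *An entry $a\not\perp\!\!\!\perp b\mid S$ has a witness if and only if $a$ and $b$ are d-connected given $S$ in $U_{S,<}$. Given the table, this can be decided in deterministic space $O(k\log k)$.*

---

**Algorithm 1:** Deciding whether a table has an explanation

**Input:** A table on $\mathbf C$
**Output:** The causal order of an explanation, or "none"

1. For each total order $<$ on $\mathbf C$: if for every listed $a\not\perp\!\!\!\perp b\mid S$ the clusters $a$ and $b$ are d-connected given $S$ in $U_{S,<}$, return $<$.
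2. Return "none".

---

## 3 The size of the smallest explanation

The factor $k!$ in Theorem 1 counts recency lists. It could be an artifact of the proof, since a test refers only to a *set* of clusters. Counting tables does not settle the matter: there are at most $2^n$ of them, fewer than the number of DAGs on $O(\sqrt n)$ vertices. We show that independencies can make a path store an *order* and compute with it.

### 3.1 Independencies as constraints on words

Let $\mathbf C=\Sigma\cup\{z\}$, where $z\notin\Sigma$ and $\Sigma$ contains two special letters $s$ and $t$. For a word $w=w_1\cdots w_\ell$ over $\Sigma$, let $G_w$ be the DAG

$$v_1\to z_1\leftarrow v_2\to z_2\leftarrow\cdots\to z_{\ell-1}\leftarrow v_\ell,$$

where $v_j$ lies in cluster $w_j$ and each $z_j$ lies in cluster $z$.

**Definition 5 (Guards).** *A* guard *$[a,b\mid X]$ consists of distinct letters $a,b\in\Sigma$ and a set $X\subseteq\Sigma\setminus\{a,b\}$. A word* obeys *it if a letter of $X$ lies between every occurrence of $a$ and every occurrence of $b$, whichever comes first. Its* statement *is $a\perp\!\!\!\perp b\mid X\cup\{z\}$.*

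**Lemma 2.** *(a) For distinct $a,b\in\Sigma$, we have $a\not\perp\!\!\!\perp b\mid S$ in $G_w$ if and only if $z\in S$ and some factor of $w$ with end letters $a$ and $b$ avoids $S$.*

*(b) Suppose a DAG with $p$ variables satisfies $s\not\perp\!\!\!\perp t\mid z$ and the statements of a set of guards. Then some word from $s$ to $t$ of length at most $p$ obeys these guards. This holds even if the partition is inadmissible or some variables lie in no cluster.*

### 3.2 Storing an order in a word

**Definition 6 (Order systems).** *An* order system *has a finite set $M$ of at least two symbols and a collection of clauses about total orders $\pi,\pi'$ of $M$. For $x\notin X\subseteq M$ and $u\ne v$, there are three kinds:*

- *a* right clause *$(x,X)$ requires $x<_\pi y$ for some $y\in X$;*
- *a* left clause *$(x,X)$ requires $y<_\pi x$ for some $y\in X$;*
- *a* step clause *$(x,X;v,u)$ requires $x<_\pi y$ for some $y\in X$, or $v<_{\pi'}u$.*

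*An order is* valid *if it satisfies all right and left clauses. A* step *is a pair $(\pi,\pi')$ of valid orders satisfying all step clauses. The system also specifies two valid orders $\pi_0$ and $\pi_*$.*

Given an order system, let $\Sigma$ consist of $s$, $t$, three *markers* $\#_0,\#_1,\#_2$, and letters $x_i^-,x_i,x_i^+$ for $x\in M$ and $i\in\mathbb Z_3$. The *block* $B_i(\pi)$ is the concatenation of the triples $x_i^-x_ix_i^+$ in the order $\pi$. A *legal word* has the form

$$\#_i\,B_i(\rho_1)\,\#_{i+1}\,B_{i+1}(\rho_2)\cdots B_{i+p-1}(\rho_p)\,\#_{i+p},\qquad p\ge1,$$

where the $\rho_j$ are valid and each $(\rho_j,\rho_{j+1})$ is a step. It may also be preceded by $s$ if its first block is $B_0(\pi_0)$, and followed by $t$ if its last block is $B_2(\pi_*)$.

**Definition 7 (Guards of an order system).** *Take the following guards for all $i\in\mathbb Z_3$ and $x,y,u\in M$ with $x\neq y$. Here $X_i=\{y_i:y\in X\}$. In G1–G5, the marker $\#_{i+2}$ is also added to the right of the bar.*

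- **G1:** $[\#_i,\#_{i+1}\mid x_i]$.
- **G2:** $[\#_i,x_i\mid x_i^-]$ and $[x_i,\#_{i+1}\mid x_i^+]$.
- **G3:** $[x_i^-,x_i^+\mid x_i]$.
- **G4:** $[x_i,y_i\mid x_i^-,y_i^-]$ and $[x_i,y_i\mid x_i^+,y_i^+]$.
- **G5:** $[x_i,\#_{i+1}\mid X_i]$ for each right clause $(x,X)$, and $[\#_i,x_i\mid X_i]$ for each left clause $(x,X)$.
- **G6:** $[x_i,u_{i+1}\mid\#_i,\#_{i+1}]$.
- **G7:** $[x_i,u_{i+1}\mid X_i\cup\{v_{i+1},\#_i\}]$ for each step clause $(x,X;v,u)$.
- **G8:** $[s,b\mid a]$ whenever $a$ precedes $b$ in $\#_0B_0(\pi_0)\#_1\#_2\,t$.
- **G9:** $[a,t\mid b]$ whenever $a$ precedes $b$ in $\#_1\#_2B_2(\pi_*)\#_0$.

Guards cannot force a word to be legal, because a word can always double back on itself. The danger is that it returns to a block and rewrites it in a different order. The flanking letters $x_i^\pm$ prevent this: they determine on which side of $x_i$ each $y_i$ lies, however often the word turns.

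**Lemma 3.** *(a) Every legal word obeys G1–G9.*

*(b) If a word $w$ from $s$ to $t$ obeys G1–G9, then there are valid orders $\rho_1=\pi_0,\rho_2,\dots,\rho_p=\pi_*$ with $p\le|w|$ such that consecutive orders are equal or form a step in one of the two directions.*

### 3.3 Computing with an order

**Definition 8 (Swap machines).** *A* swap machine *has cells $1,\dots,m$ with $m\ge2$, a finite state set $Q$, and states $q_0,q_*\in Q$. A* configuration *is a pair $(q,A)$, where $A$ is a permutation of $\{1,\dots,m\}$ giving the contents of the cells. Each state $q$ specifies distinct cells $x_q,y_q$, two states $q^<,q^>$, and a map $\tau_q$ on cells that is a transposition or the identity.*

*The successor of $(q,A)$ is $(q^<,A\circ\tau_q)$ if $A(x_q)<A(y_q)$, and $(q^>,A\circ\tau_q)$ otherwise. Configurations with state $q_*$ are their own successors. The machine* accepts in time $\theta$ *if, started from $(q_0,\mathrm{id})$, it first reaches $(q_*,\mathrm{id})$ after $\theta$ moves.*

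**Lemma 4.** *Every swap machine with $m$ cells and $Q=\{0,\dots,r\}^d$ has an order system on $m+2dr$ symbols with the following properties.*

1. *It has $O(|M|^2+|Q|(m^2+dr))$ guards, each with at most $2d+3$ letters to the right of the bar.*
2. *If the machine accepts, there is a legal word from $s$ to $t$.*
3. *If a word $w$ from $s$ to $t$ obeys the guards, the machine accepts in time less than $|w|$.*

Applying Lemma 4 to a machine that enumerates all permutations gives our first main result. Let $N(k)$ be the least number such that every explainable table on $k$ clusters has an explanation with at most $N(k)$ variables.

**Theorem 2. [Size of the smallest explanation.]**

$$k^{(1/9-o(1))k}\ \le\ N(k)\ \le\ k^22^kk!.$$

*The lower bound holds for the table of a DAG whose C-DAG consists of the edges $c\to z$ for all $c\ne z$. It is forced by one dependence and $O(k^4)$ independencies, each conditioning on at most ten clusters. It applies to every DAG satisfying these statements, even one with latent variables or an inadmissible partition.*

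In particular, no algorithm can write down a variable-level representative of a cluster-level equivalence class in time polynomial in the size of the whole table.

## 4 Recognizing the tables that have an explanation

Large explanations do not by themselves make existence hard to decide. A complete table also supplies the answer to every intermediate question that a test can ask, so a list of consistency checks between its entries might suffice. The next theorem shows that the space used by Algorithm 1 is needed. The input is the table, written as a string of $n$ bits.

**Theorem 3. [Complexity of recognition.]** *Deciding whether a table has an explanation is complete for $\mathrm{DSPACE}(\log n\log\log n)$ under logspace many-one reductions.*

**Corollary 1.** *The problem can be solved in time $n^{O(\log\log n)}$. Under the Exponential Time Hypothesis, it cannot be solved in time $n^{o(\log\log n)}$.*

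An *axiom* is a monadic second-order sentence about a table. It may use equality, membership, the predicate $a\perp\!\!\!\perp b\mid S$, Boolean connectives, and any alternation of quantifiers over clusters and sets of clusters. This covers the graphoid axioms, disjunctive rules, and statements about paths of unbounded length in the cluster graph.

**Corollary 2.** *No finite set of axioms holds exactly for the explainable tables. If axioms may also mention a given total order $<$, no finite set holds exactly when the table has an explanation respecting $<$. In contrast, one axiom mentioning $<$ suffices when every cluster must be a single variable.*

## 5 Conclusions

Independencies over clusters can certify far more internal structure than the cluster graph suggests. An explainable table always has an explanation with $k^{O(k)}$ variables, and $k^{\Omega(k)}$ are sometimes necessary. Both bounds come from the order in which a connecting path last visited the clusters. The same mechanism determines the complexity of recognizing explainable tables and rules out a finite axiomatization.

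These are worst-case results about exact (in)dependencies, and they do not address sampling error. We have not determined the constant in the exponent of $N(k)$, which lies between $1/9$ and $1$.

## References

[1] T. V. Anand, A. H. Ribeiro, J. Tian, and E. Bareinboim. Causal effect identification in cluster DAGs. *AAAI*, 2023.

[2] T. V. Anand, A. H. Ribeiro, J. Tian, G. Hripcsak, and E. Bareinboim. Causal discovery over clusters of variables in Markovian systems. *NeurIPS*, 2025.

[3] A. Amir, A. Apostolico, G. M. Landau, and G. Satta. Efficient text fingerprinting via Parikh mapping. *J. Discrete Algorithms*, 1, 2003.

[4] D. Geiger and J. Pearl. On the logic of causal models. *UAI*, 1988.

[5] Y. Gurevich and L. Harrington. Trees, automata, and games. *STOC*, 1982.

[6] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

[7] D. E. Knuth. *The Art of Computer Programming*, Vol. 3, §5.1.1, and Vol. 4A, §7.2.1.2. Addison-Wesley.

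[8] J. T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8, 2002.

[9] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

[10] H. R. Lewis and C. H. Papadimitriou. Symmetric space-bounded computation. *Theor. Comput. Sci.*, 19, 1982.

[11] S. Li. Causal models have no complete axiomatic characterization. arXiv:0804.2401, 2008.

[12] C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.

[13] P. Parviainen and S. Kaski. Learning structures of Bayesian networks for variable groups. *Int. J. Approx. Reason.*, 88, 2017.

[14] O. Reingold. Undirected connectivity in log-space. *J. ACM*, 55, 2008.

[15] K. Sadeghi. Faithfulness of probability distributions and graphs. *JMLR*, 18, 2017.

[16] R. E. Stearns, J. Hartmanis, and P. M. Lewis. Hierarchies of memory limited computations. *SWCT*, 1965.

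[17] T. Verma and J. Pearl. An algorithm for deciding if a set of observed independencies has a causal explanation. *UAI*, 1992.

[18] J. Wahl, U. Ninad, and J. Runge. Foundations of causal discovery on groups of variables. *J. Causal Inference*, 12, 2024.

[19] C. Yvernes, E. Devijver, A. H. Ribeiro, M. Clausel, and E. Gaussier. Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. arXiv:2511.01396, 2025.

# Appendices

## A Additional Background

We use the following standard facts. In the first two, $X,Y,Z$ are disjoint sets of vertices of a DAG.

**Walks [8].** $X$ and $Y$ are d-connected given $Z$ if and only if some walk between them is *$Z$-open*. This means that an interior position of the walk is a collider exactly when its vertex lies in $Z$.

**Moralization [9].** $X$ and $Y$ are d-connected given $Z$ if and only if a path avoiding $Z$ joins them in the moral graph of the subgraph induced by the ancestors of $X\cup Y\cup Z$.

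**Space complexity.** Connectivity in an undirected graph with $p$ vertices is decidable in deterministic space $O(\log p)$ [14]. Also, $\mathrm{DSPACE}(\log n)\subsetneq\mathrm{DSPACE}(\log n\log\log n)$ [16].

**Exponential Time Hypothesis [6].** This conjecture implies that 3-SAT on $v$ variables has no algorithm running in time $2^{o(v)}$. It is used only in Corollary 1.

## B Proofs

### B.1 Proofs for Section 2

**Proof of Theorem 1.** *Necessity.* In an explanation respecting $<$, take an $S$-open walk from cluster $a$ to cluster $b$. Replace each maximal run of vertices in one cluster by the name of that cluster. We show that the resulting word is a witness.

An interior run in a cluster of $S$ consists of colliders. Consecutive positions cannot both be colliders, so the run is a single vertex, and both neighboring clusters are earlier in $<$. An interior run outside $S$ contains no collider. Its two boundary edges therefore cannot both point into it, so one neighboring cluster is later. This proves condition 1.

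Now take a factor with content $F$, distinct $a',b'\in F$, and $T$ as in Definition 2. Choose occurrences of $a'$ and $b'$ in the factor with neither letter between them. Consider the subwalk from the last vertex of the earlier run to the first vertex of the later run. Its interior lies in clusters of $F\setminus\{a',b'\}$, where $T$ agrees with $S$. The subwalk is therefore $T$-open, and $a'\not\perp\!\!\!\perp b'\mid T$. This proves condition 2.

*Sufficiency.* For each listed dependence, take a witness and build a path with one new variable per position, placed in the cluster named there. Direct its edges by $<$. Take the disjoint union of these paths and add one isolated variable to each cluster. By condition 1, every listed dependence holds.

Conversely, suppose $a'\not\perp\!\!\!\perp b'\mid T$ in this DAG. A shortest active path between the two clusters has no interior vertex in $a'$ or $b'$. It corresponds to a factor, with content $F$, of a witness for some conditioning set $S$. Colliders in this DAG have no children, so an interior vertex of the path is a collider exactly when its cluster is in $T$. By condition 1 the same is true of $S$. Hence $T$ agrees with $S$ on $F\setminus\{a',b'\}$, and by condition 2 the table lists this dependence.

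*Size.* Suppose two prefixes $c_0\cdots c_i$ and $c_0\cdots c_j$ of a witness, with $i<j$, have the same recency list. That list has at least two entries, so $i\ge1$, $c_{i-1}=c_{j-1}$ and $c_i=c_j$. Deleting $c_{i+1}\cdots c_j$ therefore preserves condition 1.

A factor spanning the cut has content $P\cup\{c_{j+1},\dots,c_h\}$, where $P$ is a prefix of the common list. Some factor of the original word ending at position $j$ has content $P$, so this content already occurred. Condition 2 is thus preserved as well.

A shortest witness consequently has at most as many letters as there are lists, which is fewer than $3\,k!$. The construction then uses at most $k+3\,k!\binom k22^{k-2}\le k^22^kk!$ variables. $\square$

**Proof of Lemma 1.** We show that a word with distinct consecutive letters is the cluster sequence of a walk in $U_{S,<}$ exactly when it satisfies condition 2. Since condition 1 says that this walk is $S$-open, the first assertion follows.

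Suppose $c_0\cdots c_\ell$ satisfies condition 2. Let $L_j$ and $R_j$ be the recency lists of $c_0\cdots c_j$ and $c_\ell\cdots c_j$. The union of a prefix of each is the content of a factor through position $j$. So the pairs $(L_j,R_j)$ are vertices, and they form a walk.

For the converse, we prove by induction that the set of clusters on any walk ending at $(L,R)$ is $P\cup P'$ for prefixes $P$ of $L$ and $P'$ of $R$. This is clear for a walk with one vertex. Extend a walk from $(L,R)$, in cluster $c$, to $(L',R')$, in cluster $c'$. By symmetry, assume that $L'=c'\cdot L$ and $R=c\cdot R'$. Then $P\cup\{c'\}$ is a prefix of $L'$, and $P'=\{c\}\cup P''$ for a possibly empty prefix $P''$ of $R'$. Since $c\in P$, the new set of clusters is

$$(P\cup\{c'\})\cup(P''\cup\{c'\}),$$

which has the required form. Applying this to every subwalk gives condition 2.

For the space bound, a vertex takes $O(k\log k)$ bits, and linkedness can be checked in space $O(k)$. A neighbor of a vertex is specified by $O(\log k)$ bits: the case in Definition 4, the new cluster, and the position, if any, at which the old cluster is reinserted. Directed paths have fewer than $k$ edges, so ancestry can be decided by enumerating them in space $O(k\log k)$. The relevant moral graph has $2^{O(k\log k)}$ vertices, and its adjacencies are computable in the same space. Reingold's algorithm now decides d-connection in space $O(k\log k)$. $\square$

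### B.2 Proofs for Section 3

**Proof of Lemma 2.** (a) On the path between two vertices $v_i$ and $v_j$, the colliders are the vertices of cluster $z$. There is at least one, and none has a child. The non-colliders are the intermediate vertices $v_h$. The claim follows.

(b) Take a path from $s$ to $t$ that is active given $z$. Write down the clusters of its endpoints and of those non-colliders that lie in clusters of $\Sigma$. Suppose this word violates $[a,b\mid X]$. Then some subpath between $a$ and $b$ has no non-collider in $X\cup\{z\}$, while each of its colliders is in $z$ or has a descendant there. This subpath is active given $X\cup\{z\}$, which contradicts the statement of the guard. $\square$

**Proof of Lemma 3.** (a) Take occurrences of the two end letters of a guard in G1–G5. If no $\#_{i+2}$ lies between them, they belong to one segment $\#_iB_i(\pi)\#_{i+1}$ with $\pi$ valid. There each guard holds by the definition of a block and of validity.

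Occurrences of $x_i$ and $u_{i+1}$ with no $\#_i$ between them belong to one segment $B_i(\pi)\#_{i+1}B_{i+1}(\pi')$, where $(\pi,\pi')$ is a step. This gives G6 and G7.

If $s$ occurs, then each letter of the word in G8 that occurs is preceded by all earlier letters of that word. This gives G8, and G9 is symmetric.

(b) We proceed in five steps.

*Step 1: sides.* Fix $i$ and a factor $f$ of $w$ that contains every $x_i$ and no $\#_{i+2}$. In this step and the next we omit the subscript $i$ from letters. An *$x$-gap* is a maximal factor of $f$ without the letter $x$. By G3, it contains at most one of the letters $x^-$ and $x^+$. Call it *negative* if it contains $x^-$, and *positive* if it contains $x^+$.

Write $x\prec_f y$ if every occurrence of $x$ lies in a negative $y$-gap and every occurrence of $y$ lies in a positive $x$-gap. We claim that for $x\ne y$, exactly one of $x\prec_f y$ and $y\prec_f x$ holds. They cannot both hold, since no gap has both signs.

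Ignoring all other letters, the occurrences of $x$ and $y$ form alternating runs. Call the factor strictly between two consecutive runs a *switch*. By G4, a switch contains one of $x^-,y^-$ and one of $x^+,y^+$. By G3, of these four letters it contains exactly $x^+$ and $y^-$, or exactly $x^-$ and $y^+$. These are its two possible types.

A run of $y$ lies in a single $x$-gap together with the switches next to it. These switches therefore have the same type, and the type determines the sign of that gap. The same holds for runs of $x$. There is at least one switch, and all switches have the same type. The first type gives $x\prec_f y$, and the second gives $y\prec_f x$.

*Step 2: reading from a marker.* Read $f$ in either direction, starting from an occurrence of $\#_i$. Suppose both $x$ and $y$ are met, with $x$ met first. The $y$-gap containing the marker contains an occurrence of $x$, and by G2 it is negative. Hence $y\prec_f x$ fails, and $x\prec_f y$. If instead we start from an occurrence of $\#_{i+1}$, the gap is positive, and $y\prec_f x$.

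*Step 3: crossings.* A *crossing* is a factor of $w$ whose ends are different markers and whose interior contains no marker. It has *phase* $i$ if its ends are $\#_i$ and $\#_{i+1}$, in either order. By G1, it then contains every $x_i$. Define its *order* to be the order in which the letters $x_i$ are first met when it is read from $\#_i$.

By Step 2, this order equals $\prec_f$ for every factor $f$ that contains the crossing and has no $\#_{i+2}$. It is also the reverse of the order of first meeting from $\#_{i+1}$. By G5, the reading from $\#_i$ shows that it satisfies the left clauses, and the reading from $\#_{i+1}$ shows that it satisfies the right clauses. So it is valid.

Let $\rho_1,\dots,\rho_p$ be the orders of the crossings from left to right. Clearly $p\le|w|$.

*Step 4: consecutive crossings.* Let $g$ be the factor spanning two consecutive crossings. All markers in its interior are equal. If both crossings have phase $i$, then $g$ has no $\#_{i+2}$, and both orders equal $\prec_g$.

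Otherwise, after reversing $g$ if necessary, it begins with $\#_i$, ends with $\#_{i+2}$, and has only the marker $\#_{i+1}$ inside. Reversal affects neither the guards nor the orders. Let $f$ be $g$ without its last letter, and let $f'$ be $g$ without its first letter. The two orders are $\pi=\prec_f$, in phase $i$, and $\pi'=\prec_{f'}$, in phase $i+1$.

Consider a step clause $(x,X;v,u)$. Choose occurrences of $x_i$ and $u_{i+1}$ in $g$ with neither letter between them, and let $h$ be the factor strictly between them. It contains no $\#_i$ or $\#_{i+2}$. By G6 it contains $\#_{i+1}$, so by G2 it contains $x_i^+$ and $u_{i+1}^-$. Thus $h$ lies in a positive $x_i$-gap of $f$ and in a negative $u_{i+1}$-gap of $f'$.

By G7, $h$ contains either some $y_i$ with $y\in X$, or $v_{i+1}$. By Step 1, the first case gives $x\prec_f y$ and the second gives $v\prec_{f'}u$. The clause holds, so $(\pi,\pi')$ is a step.

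*Step 5: the ends.* By G8, all letters of $\#_0B_0(\pi_0)\#_1\#_2$ occur in $w$, and their first occurrences come in that order. The prefix $f$ of $w$ ending at the first $\#_1$ has no $\#_2$ and contains the first crossing, which has phase 0. Reading from the first $\#_0$, Step 2 gives $\rho_1=\prec_f=\pi_0$.

By G9, the last occurrences of the letters of $\#_1\#_2B_2(\pi_*)\#_0$ come in that order. The suffix of $w$ starting at the last $\#_2$ has no $\#_1$ and contains the last crossing, which has phase 2. Reading backward from the last $\#_0$, Step 2 gives $\rho_p=\pi_*$. $\square$

**Proof of Lemma 4.** The symbols are the $m$ cells and the *literals* $e_{g,j},\bar e_{g,j}$ for $1\le g\le d$ and $1\le j\le r$. The literal $e_{g,j}$ will mean that coordinate $g$ of the state is at least $j$. A bar denotes complementation.

For each cell $x$ and each pair $e,\bar e$, impose $(x,\{e,\bar e\})$ as both a right and a left clause. Then all cells lie between $e$ and $\bar e$. Call a literal *true* if it comes after the cells. For $j<r$, also impose the right clause $(1,\{\bar e_{g,j+1},e_{g,j}\})$, which says that $e_{g,j+1}$ implies $e_{g,j}$.

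A valid order now encodes a unique configuration $(q,A)$. Its true literals give $q$, and $A(x)$ is the rank of $x$ among the cells. Each configuration has a *canonical order*, which lists the false literals, then the cells by increasing content, then the true literals. Within each group, the literals follow one fixed enumeration. Let $\pi_0$ and $\pi_*$ be the canonical orders of $(q_0,\mathrm{id})$ and $(q_*,\mathrm{id})$.

For a state $q$ with coordinates $q(g)$, let $\Lambda_q$ consist of those literals $\bar e_{g,q(g)}$ and $e_{g,q(g)+1}$ that exist. Then $|\Lambda_q|\le2d$, and the encoded state differs from $q$ exactly when some literal of $\Lambda_q$ is true. For each $q$, impose the step clauses

- $(y_q,\Lambda_q\cup\{x_q\};\bar\lambda,1)$ for each literal $\lambda$ true in $q^<$;
- $(x_q,\Lambda_q\cup\{y_q\};\bar\lambda,1)$ for each literal $\lambda$ true in $q^>$;
- $(\tau_q(u),\Lambda_q\cup\{\tau_q(v)\};v,u)$ for all distinct cells $u,v$.

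Let valid orders $\pi$ and $\pi'$ encode $(q,A)$ and $(q',A')$. The clauses belonging to states other than $q$ hold automatically. The first two families for $q$ say that $q'$ is the correct next state. The third says that $A(\tau_q(v))<A(\tau_q(u))$ implies $A'(v)<A'(u)$, which means that $A'=A\circ\tau_q$. So $(\pi,\pi')$ is a step exactly when $\pi'$ encodes the successor of the configuration encoded by $\pi$.

Property 1 follows by counting. The largest guards are those in G7.

For property 2, take the canonical orders along the accepting run. Repeat $\pi_*$ until their number is a multiple of three. This gives a legal word

$$W=s\,\#_0B_0(\pi_0)\,\#_1\cdots\#_2B_2(\pi_*)\,\#_0\,t,$$

which contains every letter of $\Sigma$.

For property 3, let $H(\gamma)\in\mathbb N\cup\{\infty\}$ be the number of moves needed to reach $(q_*,\mathrm{id})$ from a configuration $\gamma$. The successor of $\gamma$ has value $\max(H(\gamma)-1,0)$. Along the sequence given by Lemma 3(b), the last value of $H$ is 0. Hence all values are finite, and consecutive values differ by at most one. Therefore $H(q_0,\mathrm{id})\le p-1<|w|$. $\square$

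**Proof of Theorem 2.** The upper bound is part of Theorem 1. For the lower bound, consider the lexicographic enumeration of permutations [7], which repeats the following operations.

1. Find the largest $j$ with $A(j)<A(j+1)$. If there is none, reverse the whole array, which restores the identity, and enter $q_*$.
2. Find the largest $l$ with $A(j)<A(l)$, and swap cells $j$ and $l$.
3. Reverse cells $j+1,\dots,m$.

This program uses comparisons, swaps, two indices and a bounded program counter. It is therefore a swap machine with $O(m^2)$ states. It visits all $m!$ arrays before entering $q_*$, so it accepts in time at least $m!-1$.

Embed its states in $\{0,\dots,r\}^3$ with $r=O(m^{2/3})$, and let the unused states idle. Lemma 4 gives $O(m^4)$ guards with at most nine letters to the right of the bar. Their statements condition on at most ten clusters. The number of clusters, including $z$, is $9(m+6r)+6=9m+O(m^{2/3})$.

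By Lemmas 2(a) and 3(a), the admissible DAG $G_W$ satisfies these statements and $s\not\perp\!\!\!\perp t\mid z$. By Lemmas 2(b) and 4, every DAG that does so has at least $m!$ variables.

Given $k$, take the largest $m$ for which the construction has at most $k$ clusters. Give each remaining cluster one variable, with its own new child in $z$. The C-DAG then has the stated form. Since $m=(1/9-o(1))k$, we obtain $m!=k^{(1/9-o(1))k}$. $\square$

### B.3 Proofs for Section 4

We first show that $m$ cells provide $\Omega(m\log m)$ bits of usable memory.

**Lemma 5.** *Fix a deterministic Turing machine with a read-only input and a binary work tape. Suppose that on an input of length $\nu$ it uses at most $\lfloor m/2\rfloor\lfloor\log_2(m/2)\rfloor$ work bits. Then there is a swap machine with $m$ cells that accepts exactly when the Turing machine accepts this input. Its states are strings of $O(\log(\nu m))$ bits, and the instruction of each state is computable from the input in space $O(\log(\nu m))$.*

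*Proof.* Use the inversion digits $\delta_x=|\{y<x:A(y)>A(x)\}|\in\{0,\dots,x-1\}$. They all vanish exactly when $A=\mathrm{id}$, and each can be read by comparisons.

To increase $\delta_x$ by one, swap cell $x$ with the cell $y<x$ holding the largest value below $A(x)$. To decrease it, use the smallest value above $A(x)$. The swapped values are consecutive among those in cells $1,\dots,x$. The relative order of cells $1,\dots,x-1$ is therefore unchanged, and so are the earlier digits. The set of values in cells $1,\dots,x$ is unchanged, and so are the later digits.

Store $\lfloor\log_2(m/2)\rfloor$ work bits in each digit $\delta_x$ with $x>m/2$. The state holds the Turing machine's state, its head positions, and a constant number of counters of $O(\log m)$ bits. The input is built into the instructions. When the Turing machine accepts, reset all digits to zero and enter $q_*$. $\square$

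**Proof of Theorem 3.** By Theorem 1 and Lemma 1, Algorithm 1 is correct and runs in space $O(k\log k)=O(\log n\log\log n)$.

For hardness, take a language in this class and an input of length $\nu$, which we may assume is large. Apply Lemma 5 with $m$ a sufficiently large constant multiple of $\lceil\log\nu\rceil$. Then apply the construction of Lemma 4 with $r=1$ and $d=O(\log\nu)$. There are $k=O(\log\nu)$ clusters, so a table has $\nu^{O(1)}$ entries. We must fill in all of them without knowing whether the machine accepts.

*The table.* A *window* is a legal word with at most four blocks, all in canonical orders, that does not contain both $s$ and $t$. Its configurations need not be reachable from the start. Let $G_0$ be the disjoint union of the DAGs $G_w$ over all windows $w$.

Every letter occurs in some window, so every entry with $z$ as an endpoint is a dependence in $G_0$. Every entry with endpoints $s$ and $t$ is an independence in $G_0$. Let $\mathcal T$ be the table of $G_0$ with one entry changed, namely to $s\not\perp\!\!\!\perp t\mid z$.

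*If $\mathcal T$ has an explanation, the machine accepts.* By Lemmas 2(a) and 3(a), $G_0$ satisfies the statements of all guards. None of these statements is the changed entry, since every guard has a letter to the right of the bar. Lemmas 2(b) and 4 now show that the machine accepts.

*If the machine accepts, $\mathcal T$ has an explanation.* Let $W$ be the word from the proof of Lemma 4. The disjoint union of $G_0$ and $G_W$ respects every order in which $z$ is last, and it has all dependencies of $\mathcal T$. It remains to show that $G_W$ adds no others. We use Lemma 2(a).

The word $W$ contains every letter and has $s$ and $t$ only at its ends. So $s\not\perp\!\!\!\perp t\mid S$ holds in $G_W$ only for $S=\{z\}$.

Suppose next that $a\not\perp\!\!\!\perp b\mid S$ in $G_W$, with $a,b\in\Sigma$ and $b\notin\{s,t\}$. Take a shortest factor with end letters $a$ and $b$ that avoids $S$. Its interior does not contain $b$. Any three consecutive blocks, with their surrounding markers, contain every letter other than $s$ and $t$. Hence the factor meets at most four blocks. It does not contain both $s$ and $t$, since these would be its ends. It therefore lies in a window, and the dependence already holds in $G_0$.

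*Computing $\mathcal T$ in space $O(\log\nu)$.* By Lemma 2(a), it suffices to decide, given $a,b,S$, whether some window has a factor with end letters $a$ and $b$ that avoids $S$. We cannot enumerate the arrays, since each takes $\Theta(m\log m)$ bits. Instead we enumerate the following data, which take $O(k)$ bits:

- the number $p\le4$ of blocks, the index of the first marker, and whether $s$ or $t$ is present;
- the states $q_1,\dots,q_p$ and the outcomes of the $p-1$ comparisons, consistent with the instructions;
- the two ends of the factor, each given by its letter and its block or marker number, and which end comes first;
- for every other occurrence of a letter in the window, whether it lies before, inside or after the factor, with no letter of $S$ inside.

We discard choices that have both $s$ and $t$, or in which the marker or state next to $s$ or $t$ is wrong. The only remaining unknown is the first array $A_1$, because $A_j=A_1\circ\tau_{q_1}\circ\dots\circ\tau_{q_{j-1}}$.

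The requirements on $A_1$ come from the comparison outcomes, the chosen relative positions, and the condition that an array next to $s$ or $t$ be the identity. Since the blocks are canonical, each requirement is either decided by the enumerated data or is a conjunction of inequalities $A_j(x)<A_j(y)$. Each such inequality compares two known cells of $A_1$.

A suitable $A_1$ exists exactly when the decided requirements hold and the inequalities form an acyclic directed graph on the $m$ cells. We test acyclicity by repeatedly deleting sources, using $m$ bits for the deleted set and recomputing arcs when needed. The total space is $O(k)=O(\log\nu)$. $\square$

**Proof of Corollary 1.** The space bound gives running time $2^{O(k\log k)}=n^{O(\log\log n)}$.

For the lower bound, pad a 3-CNF formula with $v$ variables and no repeated clauses, for large $v$, to length $\nu=2^{\lceil v/\log_2v\rceil}$. Exhaustive search decides satisfiability of padded formulas in space $O(v)=O(\log\nu\log\log\nu)$. Theorem 3 produces an equivalent table of size $\nu^{O(1)}$ in time $\nu^{O(1)}$. An $n^{o(\log\log n)}$ algorithm would then decide 3-SAT in time $2^{o(v)}$. $\square$

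**Proof of Corollary 2.** A fixed axiom can be evaluated on a table in space $O(k)=O(\log n)$, by storing one cluster or set per quantifier. A finite axiomatization would thus place the problem of Theorem 3 in logarithmic space, contradicting the space hierarchy.

The same argument covers axioms that mention $<$. Let the reduction also output an order with $z$ last. We showed that whenever $\mathcal T$ has an explanation, it has one respecting this order.

If all clusters are single variables, the only candidate respecting $<$ has an edge $a\to b$ exactly when $a<b$ and $a\not\perp\!\!\!\perp b\mid\{c:c<b\}\setminus\{a\}$. This edge relation is definable. Ancestry and connectivity are definable by quantifying over sets, and hence so is d-separation, by moralization. One axiom therefore states that the candidate satisfies every entry of the table. $\square$

## C Further discussion on tables and $\alpha$C-DAGs

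We take the table as the basic object because the separation criterion of [2] does not always reproduce it. Consider the DAG $G_{abc}$, namely

$$a\to z_1\leftarrow b\to z_2\leftarrow c,$$

with singleton clusters $a,b,c$ and $z=\{z_1,z_2\}$. Here $a\not\perp\!\!\!\perp c\mid z$ and $a\perp\!\!\!\perp c\mid z,b$.

The only path from $a$ to $c$ in the cluster graph is $a\to z\leftarrow c$. For this path, Definition 8 of [2] consults the conditioning set only at $z$, at its descendants, and at subscripts of connection marks, which are children of $z$. Since $z$ has no children, the criterion gives the same answer to both queries. Theorem 1 of [2] therefore fails on this example as stated, and none of our proofs relies on it.

The connecting path in the example visits the cluster $z$ twice. Theorem 2 shows that some tables force a connecting path to revisit a cluster $k^{\Omega(k)}$ times.
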